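# COMPARE ACROSS PROMPTS, ASK EXPONENTIALLY LESS: FROM INFORMATION GAIN TO CERTIFIED SERVING DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A personalized LLM can ask whether a response is acceptable or which of two responses is better. We prove that choosing between these questions by information gain can save exponentially many answers, provided comparisons may cross prompts. Consider any pool of $n$ responses and a logistic user with $k$ parameters and margins of size $S$. The policy asks while some question's information gain reaches a cutoff. Under every log-concave prior, at any fixed confidence, it decides acceptability for the whole pool to tolerance $\varepsilon$ with $\widetilde O(k/\varepsilon^2)$ expected answers. The hidden factors are polylogarithmic in $n$, $S$ and $1/\varepsilon$. Also choosing the better response on every prompt costs $\widetilde O(k/\varepsilon^2+kS)$. In contrast, some pools with $k,S=O(\log n)$ require $\Omega(n)$ answers from every policy limited to acceptability questions and same-prompt comparisons. The proof rests on a dimension-free inequality for log-concave chains, which replaces a union bound over the pool by a factor $\log S$. For arbitrary priors, the same rule decides acceptability with $\widetilde O(k^2/\varepsilon^2)$ answers, independently of $n$. Both acceptability rates are optimal up to logarithms. The results concern the exact posterior.

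## 1 INTRODUCTION

A user may reject nearly every response in a large pool. Each response is then unlikely to be acceptable, so asking about it teaches almost nothing. Yet the pool may well contain a response the user wants. A learner that waits for an informative question can stop while it is probably wrong somewhere.

Anonymous (2027) ask whether mixing acceptability and pairwise questions serves a user better than acceptability questions alone. Their policy, DUAL, scores both question types on the current prompt by approximate information gain and applies a cutoff within an answer quota. They prove asymptotic consistency for uniform features and logits bounded by $\operatorname{arcosh}(3)$. In their simulations, mixing gains about half a percentage point. This leaves open how large the gain can be, how many answers information gain needs, and whether the cutoff can justify stopping.

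We answer these questions for the exact Bayesian version of the rule. The decisive choice is which comparisons are available. Once responses to different prompts can be compared, the situation above becomes impossible: if the pool probably contains an error, some single question is informative. There are three contributions.

1. **A chain inequality.** Order jointly log-concave variables by their positive means. If each consecutive comparison rarely reverses, then all the variables are simultaneously positive with high probability. The loss is logarithmic in the range of the means and independent of the dimension and the number of variables (Theorem 2).
2. **Near-optimal answer bounds for information gain.** The cutoff certifies every decision in an arbitrary pool (Theorems 3 and 4). No feature distribution, coverage condition or moderate-logit assumption is needed. The guarantee extends to streams with quotas and serving committed before feedback.
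3. **An exponential separation.** On one family of pools, the rule uses polylogarithmically many answers, while every same-prompt policy needs linearly many (Theorem 7). Further lower bounds apply to all policies (Theorem 8).

## 2 Related Work

**Information-based questioning.** The score is due to Lindley (1956), and Houlsby et al. (2011) apply it to classification and preferences. General guarantees compare greedy selection with the best available strategy, for noiseless identification (Dasgupta, 2004) or for collected information (Chen et al., 2015). Canal et al. (2019) exploit log-concave posteriors when suitable comparison pairs can be constructed. Martín-Urcelay et al. (2026) also use log-concavity, for label, ranking and selection queries. To our knowledge, no earlier result bounds the answers that information gain needs to decide an arbitrary noisy pool with polylogarithmic dependence on both its size and the margin range. Our answer count uses a standard information-budget argument (Freund et al., 1997; Dong & Van Roy, 2018). The new step is showing that low scores certify the pool.

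**Labels with comparisons.** The closest work is Kane et al. (2017), who discovered that noiseless comparisons make large-margin halfspaces exponentially easier to learn actively. Xu et al. (2017) and Hopkins et al. (2020) treat noise. These works design special sorting procedures. Hopkins et al. allow persistent noise, whereas our repeated answers are independent and logistic, so the results are not nested. Theorem 4 borrows a subset-sum argument from Kane et al. Theorems 2 and 3 do not use it. Ordering elements by their mean and examining neighbors comes from the poset balancing theorems of Kahn & Saks (1984) and Kahn & Linial (1991).

**Saturated logistic feedback.** The pool guarantees of Jun et al. (2021) and Zhao & Jun (2026) contain a term exponential in the largest logit. Jun et al. show that such a term can be necessary for general measurement sets. Our separation adapts their idea of hiding one exceptional item among exponentially many. Chen et al. (2025) obtain polynomial dependence on the reward range for policy optimization by updating a comparator. Sun et al. (2024) advocate cross-prompt comparisons for reward modeling. We show that, with these comparisons, information gain avoids the exponential term for every decision in the pool.

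## 3 Problem Formulation

**Pool and user.** A pool has $n\ge2$ responses, two for each prompt. Response $y$ has margin $m(y)$, its utility minus the user's acceptance threshold. Abstention is an extra item $\varnothing$ with $m(\varnothing)=0$. The *linear model* is that of Anonymous (2027):

$$m(y)=\eta^\top[f(y);-1],\qquad \eta=[v;b]\in\mathbb R^k,$$

where the known features $f(y)$ are arbitrary.

The margin vector $m$ is drawn from a known prior. Write $\|m\|=\max_y|m(y)|$, and assume $\mathbb E\|m\|\le S$ for some $S\ge2$. A law is *log-concave* if it has a log-concave density on the affine hull of its support. Gaussian priors on $\eta$, uniform priors on convex bodies and Gaussian-process priors on utility all give log-concave laws for $m$.

**Available feedback.** A question is a pair of items $q=(y,y')$, with logit $m_q=m(y)-m(y')$. Given the user and the past, its answer is one with probability $\sigma(m_q)$, where $\sigma(x)=1/(1+e^{-x})$. Questions involving $\varnothing$ are absolute acceptability questions. The others are comparisons. A *same-prompt policy* compares only responses to a common prompt. DUAL and all absolute-only policies are of this kind.

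**Actions and mistakes.** Fix $0<\varepsilon\le1$. On each prompt, the learner chooses response A, response B or $\varnothing$.

- An *acceptability mistake* is serving a response with margin below $-\varepsilon$, or abstaining when a response has margin above $\varepsilon$.
- A *serving mistake* is choosing an action whose margin is more than $\varepsilon$ below the best of the three.

Every acceptability mistake is a serving mistake. An estimate $\widehat m$ acts by maximizing its own margins, with fixed tie-breaking.

Throughout, $0<\delta\le1/2$, and $C,c>0$ are absolute constants that may change between occurrences. Probabilities include the draw of the user unless stated otherwise.

## 4 Mixed Feedback with an Information Cutoff

### 4.1 Scoring a question

Let $\mathbb E_t$ denote expectation under the current posterior, and let $\operatorname{kl}$ be the Bernoulli relative entropy. The information gain of $q$ is

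$$G_t(q)=\mathbb E_t\operatorname{kl}\big(\sigma(m_q),\mathbb E_t\sigma(m_q)\big)\ \ge\ 2\operatorname{Var}_t\sigma(m_q).\tag{1}$$

The inequality is Pinsker's. DUAL approximates this score using the logistic curvature at the mean. That approximation cannot certify decisions. If $m_q\sim\mathcal N(g,g^2)$ and $g\to\infty$, the approximate score vanishes while the probability of a negative logit stays near $0.16$.

### 4.2 Deciding when to stop

**Procedure 1 (Pool rule).** Fix a cutoff $0<\tau\le1$.

1. Find the question with the largest score.
2. If its score is at least $\tau$, ask it, update the posterior and repeat.
3. Otherwise stop and act on every prompt. Use the posterior mean in Theorem 3 and one posterior draw in Theorem 4.

Write $N$ for the number of answers collected.

### 4.3 Running under a quota

**Procedure 2 (Streaming rule).** Allow at most $Q$ answers in each block of $L$ interactions, with $1\le Q\le L$. Initially save the prior mean of $\eta$. At interaction $t$:

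1. Act using the most recently saved mean, then store the two new responses.
2. If a question about stored items has score at least $\tau$ and allowance remains, ask the highest-scoring one.
3. If no such question reaches $\tau$, call $t$ *quiet*. Save the posterior mean at the first quiet time in each interval $[2^j,2^{j+1})$.

## 5 Structural Analysis

We first bound how long the rule keeps asking, then show what stopping implies. Appendix A contains the complete proofs.

**The cost of a cutoff.** Let $H(\rho)$ be the infimum of the entropy of a countably valued function $W$ of $m$ satisfying $\|m-W\|\le\rho$ almost surely.

**Proposition 1 (Answer count).** *A policy that asks only questions with score at least $\tau$ satisfies $\mathbb EN\le2H(\sqrt\tau)/\tau$. In the linear model,*

$$\mathbb EN\le \frac{Ck}{\tau}\log\frac S\tau.\tag{2}$$

**From single questions to the whole pool.** Low scores make each individual decision reliable. A union bound over decisions would need $\tau$ of order $1/n$, making (2) linear in $n$. Comparisons remove this loss.

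**Theorem 2 (Chain inequality).** *Let $(X_1,\dots,X_J)$ be log-concave with means $0<\mu_1<\dots<\mu_J$, and put $X_0=0$. Suppose $\Pr(X_j\le X_{j-1})\le p\le e^{-2}$ for every $j$. Then*

$$\Pr\Big(\min_{1\le j\le J}X_j\le0\Big)\le p\Big(1+200\log\frac{\mu_J}{\mu_1}\Big).\tag{3}$$

Many comparisons in a long chain may reverse. The theorem says that these reversals rarely carry the chain below zero.

**Theorem 3 (The cutoff certifies every pool).** *Suppose the prior is log-concave. Put $\Gamma=\log S$ for acceptability mistakes and $\Gamma=S$ for serving mistakes. Run Procedure 1 with*

$$\tau=c\min\left\{\frac{\varepsilon^2}{\log^2(n/\delta)},\ \frac\delta\Gamma\right\}.$$

*With probability at least $1-\delta$, the posterior mean makes no mistake of the chosen type on any prompt. In the linear model,*

$$\mathbb EN\le Ck\left(\frac{\log^2(n/\delta)}{\varepsilon^2}+\frac\Gamma\delta\right)\log\frac S\tau.\tag{4}$$

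The cutoff does not depend on $k$. For nonlinear utilities with a log-concave prior, the decision guarantee is unchanged and Proposition 1 bounds the answers through $H$.

*Proof sketch.* A comparison with a small mean gap is unsaturated, so a low score forces its logit to concentrate. This settles nearby pairs. For distant pairs, select a chain of responses whose means are at least one apart. Each link reverses with probability $O(\tau)$. A union bound over links settles all comparisons, and Theorem 2 settles acceptability at logarithmic cost.

**Arbitrary populations.** A population with several kinds of users need not be log-concave. The same questioning rule still works with a smaller cutoff.

**Theorem 4 (Every prior).** *Consider the linear model with any prior. Put $\Gamma'=k\log(kS/\delta)$ for acceptability mistakes and $\Gamma'=S$ for serving mistakes. Run Procedure 1 with $\tau=c\delta/(k\varepsilon^{-2}+\Gamma')$. With probability at least $1-\delta$, a posterior draw makes no mistake of the chosen type on any prompt. For every pool size,*

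$$\mathbb EN\le\frac{Ck}{\delta}\left(\frac k{\varepsilon^2}+\Gamma'\right)\log\frac S\tau.\tag{5}$$

Minimax duality turns this into a nonconstructive guarantee without a prior.

**Corollary 5 (Every user).** *In the linear model, every pool admits a randomized policy with the following property. For each user with $\|m\|\le S$, it avoids all mistakes of the chosen type with probability at least $1-\delta$. It uses at most*

$$Ck\,(k\varepsilon^{-2}+\Gamma')\log(kS/\varepsilon)\log(1/\delta)$$

*answers, where $\Gamma'$ is evaluated at confidence parameter $1/10$.*

**Serving before feedback.** The pool certificate also controls online mistakes.

**Corollary 6 (Streams).** *Consider the linear model with a log-concave prior. Let $T\ge2$ prompts be drawn independently from any unknown distribution, independently of the user. Assume $\mathbb E\sup_y|m(y)|\le S$, with the supremum over all possible responses. Run Procedure 2 with the cutoff of Theorem 3 for pool size $2T$ and confidence parameter $\delta/(3\log_2(2T))$. Then (2) holds. With probability at least $1-\delta$, the number of mistakes of the chosen type is at most*

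$$4(L/Q)N+Ck\log^2(T/\delta).$$

## 6 Lower Bounds

### 6.1 How much can mixing save?

**Theorem 7 (Exponential separation).** *For arbitrarily large $n$, there is a linear instance with a log-concave prior and $k,S=O(\log n)$ such that:*

*(a) Every same-prompt policy that avoids all acceptability mistakes with probability at least $1/2$ has $\mathbb EN\ge cn$.*

*(b) On a stream of $T=(n/2)^2$ uniformly drawn prompts, every same-prompt policy with $\mathbb EN\le c\sqrt T$ makes at least $\sqrt T/6$ acceptability mistakes with probability at least $1/3$.*

For fixed $\varepsilon$ and $\delta$, Procedure 1 serves this entire pool with $O(\log^3n\,\log\log n)$ expected answers. At a fixed quota, Procedure 2 has polylogarithmic answer and mistake counts on the stream. Mixing therefore gives an exponential saving, and no choice of score or timing recovers it using same-prompt comparisons.

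### 6.2 Could another policy ask much less?

**Theorem 8 (Limits for all policies).** *Allow all questions, and require that the whole pool be free of mistakes with probability at least $0.99$. There are linear instances with log-concave priors having the following costs.*

*(a) For all positive integers $p$ dividing $d$, acceptability requires $\mathbb EN\ge cpd/\varepsilon^2$, with $k=d+1$, $S=10$ and $n=(2d/p)2^p$.*

*(b) For arbitrarily large $S$, acceptability requires $\mathbb EN\ge c\log S/\log\log S$, with $k=O(\log\log S)$.*

*(c) For arbitrarily large $S$, serving requires $\mathbb EN\ge cS/\log S$, with $k=O(\log S)$.*

At fixed confidence, taking $p=1$ matches the acceptability rate in (4) up to logarithms. Taking $p=d$ does the same for (5). Parts (b) and (c) show that the two decisions differ intrinsically. The cost of acceptability grows polylogarithmically with $S$, while the cost of full serving grows almost linearly.

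## 7 Conclusion

With cross-prompt comparisons, an information cutoff is both an efficient questioning rule and a certificate for a whole pool. It attains the optimal acceptability rate up to logarithms and can be exponentially cheaper than every same-prompt policy.

The analysis assumes exact posterior computation, independent repeated answers, and one logistic model within and across prompts. It does not cover DUAL's Gaussian recursion. The guarantees for the cutoff rule average over the prior and depend polynomially on $1/\delta$. We do not show that the product $kS$ in the serving bound is necessary.

## REFERENCES

Anonymous. Learn the user, serve them better: From user models to personalized LLM decisions. Under review at ICLR, 2027.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

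G. Canal, A. Massimino, M. Davenport, and C. Rozell. Active embedding search via noisy paired comparisons. *ICML*, 2019.

M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. Preprint, 2025.

Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 1997.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.

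N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

J. Kahn and N. Linial. Balancing extensions via Brunn–Minkowski. *Combinatorica*, 1991.

J. Kahn and M. Saks. Balancing poset extensions. *Order*, 1984.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

D. V. Lindley. On a measure of the information provided by an experiment. *Annals of Mathematical Statistics*, 1956.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

B. Martín-Urcelay, Y. Lee, M. R. Bloch, and C. J. Rozell. Beyond labels: Information-efficient human-in-the-loop learning using ranking and selection queries. arXiv:2602.15738, 2026.

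R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

H. Sun, Y. Shen, and J.-F. Ton. Rethinking Bradley–Terry models in preference-based reward modeling. Preprint, 2024.

Y. Xu, H. Zhang, A. Singh, K. Miller, and A. Dubrawski. Noise-tolerant interactive learning from pairwise comparisons. arXiv:1704.05820, 2017.

Y. Zhao and K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.

## A Proofs

### A.1 Standard facts

We use the following results. The first three appear in Lovász & Vempala (2007, Section 5).

- **(F1)** Affine images of log-concave laws are log-concave. A real log-concave variable has a log-concave tail function.
- **(F2)** A real log-concave $X$ has $\Pr(X\ge\mathbb EX)\ge1/e$ and $\Pr(X\le\mathbb EX)\ge1/e$.
- **(F3)** If $X$ also has standard deviation $s>0$, its density is at most $1/s$, and $\Pr(|X-\mathbb EX|>us)\le e^{1-u}$.
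- **(F4)** A centered log-concave density $f$ on $\mathbb R^j$ has $f(0)\ge e^{-j}\sup f$ (Fradelizi, 1997).
- **(F5)** Every probability law on $\mathbb R^k$ has a *centerpoint*: each closed halfspace containing that point has mass at least $1/(k+1)$ (Rado, 1946).

Logistic likelihoods are log-concave, so a log-concave prior gives log-concave posteriors. Since $\log(1+e^x)$ has second derivative at most $1/4$,

$$\operatorname{kl}(\sigma(x),\sigma(x'))\le(x-x')^2/8.\tag{6}$$

### A.2 Proof of the answer count

Let $\mathcal T$ be the transcript of the first $N_M=\min(N,M)$ answers. The chain rule for mutual information gives $I(m;\mathcal T)\ge\tau\,\mathbb EN_M$.

Take $W$ with $\|m-W\|\le\sqrt\tau$, and set $W(\varnothing)=0$. Then $|m_q-W_q|\le2\sqrt\tau$ for every $q$. Given $W$ and the past, the information in the next answer is at most its expected divergence from the prediction $\sigma(W_q)$. By (6), this is at most $\tau/2$. Hence

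$$\tau\,\mathbb EN_M\le I(W;\mathcal T)+I(m;\mathcal T\mid W)\le\operatorname{Ent}(W)+\tfrac\tau2\mathbb EN_M.$$

Letting $M\to\infty$ and minimizing over $W$ proves the first claim.

In the linear model, $m$ lies in a normed space of dimension at most $k$. Encode $K=\lfloor\|m\|\rfloor+1$, whose entropy is at most $1+\log\mathbb EK$. Then encode a nearest point in a $\rho$-net of the radius-$K$ ball. Such a net needs at most $(1+2K/\rho)^k$ points. Jensen's inequality gives

$$H(\rho)\le1+\log(S+1)+k\log\big(1+2(S+1)/\rho\big),$$

which proves (2). Using $n$ in place of $k$ shows that $N$ is almost surely finite even without the linear model. ∎

### A.3 Proof of the chain inequality

A first crossing of zero corresponds to a thin wedge in a two-dimensional marginal. We bound the mass of that wedge.

**Lemma 9 (Wedge bound).** *Let $(V,R)$ be centered and log-concave, with $\Pr(R\ge1)\le p\le e^{-2}$. For $\kappa>0$, the event $A=\{V<1,\ V+\kappa R\ge1+\kappa\}$ satisfies*

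$$\Pr(A)\le p\min\{1,182\kappa\}.$$

*Proof.* On $A$ we have $R>1$, so $\Pr(A)\le p$. By (F1) and (F2), for $u\ge0$,

$$\Pr(R\ge1+u)\le p(ep)^u\le pe^{-u}.$$

Integrating gives

$$\mathbb E[R\,\mathbf 1_{\{R>1\}}]\le2p.\tag{7}$$

On $A$, the slope $a=V/R$ is less than one. If $a\le\kappa$, then $1\le(a+\kappa)R\le2\kappa R$. By Markov's inequality and (7), this part of $A$ has probability at most $4\kappa p$.

For $\kappa<a<1$, the event $A$ is $R\in[r_0,r_1)$, where

$$r_0=\frac{1+\kappa}{a+\kappa}>1,\qquad r_1=\frac1a.$$

Direct calculation gives

$$r_1\le2r_0,\qquad r_1-r_0=\kappa r_1(r_0-1).$$

First suppose that $(V,R)$ has a planar density $f$. Put $f_a(r)=f(ar,r)$ and $M_a=\sup_{[r_0,r_1)}f_a$. For $0\le r\le r'$, log-concavity and (F4) give

$$f_a(r)\ge\min\{f(0),f_a(r')\}\ge e^{-2}f_a(r').$$

Thus $f_a\ge e^{-2}M_a$ on $[1,r_0]$. It follows that

$$\int_{r_0}^{r_1}rf_a(r)\,dr\le4\kappa M_ar_0^2(r_0-1)\le12\kappa M_a\int_1^{r_0}r^2\,dr\le12e^2\kappa\int_1^\infty r^2f_a(r)\,dr.$$

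The map $(a,r)\mapsto(ar,r)$ has Jacobian $r$. Integrating over $\kappa<a<1$ bounds the remaining part of $A$ by

$$12e^2\kappa\,\mathbb E[R\mathbf 1_{\{R>1\}}]\le24e^2\kappa p.$$

Finally, $4+24e^2<182$.

If there is no planar density, then either $R=0$ almost surely and $A$ is null, or $V=aR$ for a fixed $a$. Only $\kappa<a<1$ remains to be treated. Let $f$ be the density of $R$ and $M=\sup_{[r_0,r_1)}f$. As before, $f\ge M/e$ on $[1,r_0]$. Therefore

$$\Pr(A)\le2\kappa Mr_0(r_0-1)\le4e\kappa\int_1^{r_0}rf(r)\,dr\le8e\kappa p.\qquad∎$$

*Proof of Theorem 2.* For $j\ge2$, set

$$\kappa_j=\frac{\mu_j-\mu_{j-1}}{\mu_{j-1}},\qquad V=1-\frac{X_{j-1}}{\mu_{j-1}},\qquad R=1-\frac{X_j-X_{j-1}}{\mu_j-\mu_{j-1}}.$$

The pair $(V,R)$ satisfies Lemma 9, and $X_j=\mu_{j-1}(1+\kappa_j-V-\kappa_jR)$. Consequently,

$$\Pr(X_{j-1}>0\ge X_j)\le p\min\{1,182\kappa_j\}\le200p\log(1+\kappa_j).$$

If some $X_j\le0$ with $j\ge1$, then either $X_1\le0$ or one of these crossings occurs. The first event has probability at most $p$. Since $1+\kappa_j=\mu_j/\mu_{j-1}$, the remaining bounds telescope to (3). ∎

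### A.4 Anchors

The next construction is deterministic. Fix a reference vector $g$ with $g(\varnothing)=0$.

Start with the anchor $a_0=\varnothing$. Given $a_j$ with $j\ge0$, let $a_{j+1}$ minimize $g$ among items with $g(y)\ge g(a_j)+1$, if there are any. Define $a_{-1},a_{-2},\dots$ symmetrically. Every item $y$ then has an anchor $a(y)$ with $|g(y)-g(a(y))|<1$.

The *links* are the questions $(a_{j+1},a_j)$. There are at most $2\|g\|$ of them, and each has reference logit at least one. Call a question *short* if $|g_q|\le10$. Say that a question with $g_q\ge1$ *holds for $m$* if

$$m_q>\tfrac12\min\{g_q,8\}.$$

**Lemma 10.** *Suppose $|m_q-g_q|\le1$ for all short questions.*

*(i) If all links hold, then $m_q>0$ whenever $g_q>10$.*

*(ii) Suppose every anchor with $g(a)\ge8$ has $m(a)>2$, and every anchor with $g(a)\le-8$ has $m(a)<-2$. Then the conclusion of (i) holds for questions involving $\varnothing$.*

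*Proof.* The hypothesis gives $|m(y)-m(a(y))|<2$ for every $y$. For (i), if $g(y)-g(y')>10$, their anchors have reference gap above $8$. The function $\min\{x,8\}$ is subadditive on $[0,\infty)$. Summing the intervening links therefore gives $m(a(y))-m(a(y'))>4$, so $m(y)>m(y')$.

For (ii), $g(y)>10$ implies $g(a(y))>8$, so $m(y)>0$. The negative side is symmetric. ∎

### A.5 Proof of Theorem 3

Fix a history at which every score is below $\tau$. Until the last step, probabilities refer to this posterior. Use its mean as the reference $g$. By (1), $\operatorname{Var}\sigma(m_q)\le\tau$ for every $q$.

Writing the variance with an independent copy shows that, for $x<x'$,

$$\Pr(m_q\le x)\Pr(m_q\ge x')\big(\sigma(x')-\sigma(x)\big)^2\le\tau.\tag{8}$$

**1. Short questions concentrate.** Let $q$ be short, with logit standard deviation $s>0$. By (F2) and (F3),

$$\Pr(m_q\ge g_q+s/6)\ge1/e-1/6>1/5.$$

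Applying (8) at $g_q$ and $g_q+s/6$ gives

$$\sigma'(11)\min\{s/6,1\}\le\sqrt{5e\tau}.$$

Since $\tau$ is below a small absolute constant, $s\le C\sqrt\tau$. This also holds when $s=0$. By (F3), the probability that some short question has $|m_q-g_q|>\varepsilon$ is at most

$$(n+1)^2\exp\big(1-\varepsilon/(C\sqrt\tau)\big)\le\delta/2.$$

**2. Each link usually holds.** For any question with $g_q\ge1$, apply (8) with $x=\frac12\min\{g_q,8\}$ and $x'=g_q$. The difference $\sigma(x')-\sigma(x)$ exceeds an absolute positive constant. By (F2), the question fails to hold with probability at most $C\tau$. Thus the condition in Lemma 10(i) fails with probability at most $C\tau\|g\|$.

**3. Distant anchors keep their signs.** Let $a_j$ be the first anchor with $g(a_j)\ge8$, if one exists. Step 2 applied to $(a_j,\varnothing)$ gives $m(a_j)>4$, except with probability $C\tau$.

If there are higher anchors, apply Theorem 2 to $X_i=m(a_{j+i})-m(a_j)$. These variables have increasing means in $[1,\|g\|]$, and Step 2 permits $p=C\tau\le e^{-2}$. All higher anchors therefore have margin above $m(a_j)$, except with probability $C\tau\log(2+\|g\|)$.

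The negative side is symmetric. So the condition in Lemma 10(ii) fails with probability at most $C\tau\log(2+\|g\|)$.

**4. Conclude.** A serving mistake by $g$ requires a question with $m_q>\varepsilon$ and $g_q\le0$. For an acceptability mistake, this question can be taken to involve $\varnothing$. On the event of Step 1, it cannot be short. Lemma 10, applied to the reversed question, excludes $g_q<-10$. Hence

$$\begin{aligned}\Pr(\text{some acceptability mistake}\mid\text{history})&\le\delta/2+C\tau\log(2+\|g\|),\\ \Pr(\text{some serving mistake}\mid\text{history})&\le\delta/2+C\tau\|g\|.\end{aligned}\tag{9}$$

Averaging over stopping histories gives $\mathbb E\|g\|\le\mathbb E\|m\|\le S$. Jensen's inequality and the choice of $\tau$ bound the relevant failure probability by $\delta$. Equation (2) gives (4). ∎

### A.6 Proofs for arbitrary priors and users

*Proof of Theorem 4.* Fix a stopping history and put $s=2+\mathbb E_t\|m\|$. Given this history, the true vector $m$ and the learner's draw $m'$ are independent with the same law. Regard questions as linear functionals on the space of margin vectors, which has dimension at most $k$.

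**1. Choose a reference.** The ball $\{\|m\|\le2s\}$ has posterior mass at least $1/2$. Let $g$ be a centerpoint of the posterior conditioned on this ball. By separation, $g$ lies in the ball.

For every $q$, both $\{m_q\ge g_q\}$ and $\{m_q\le g_q\}$ have posterior probability at least $1/(2k+2)$. Chebyshev's inequality and (1) give

$$|\sigma(g_q)-\mathbb E_t\sigma(m_q)|\le\sqrt{(2k+2)\tau}.$$

The constant in the cutoff makes the right side smaller than any required absolute constant. A second application of Chebyshev's inequality gives

$$\begin{aligned}\Pr(q\text{ fails to hold})&\le C\tau&&\text{if }g_q\ge1,\\ \Pr(|m_q-g_q|>1/2)&\le C\tau&&\text{if }q\text{ is short}.\end{aligned}\tag{10}$$

**2. Control all short questions together.** We use the determinant construction of volumetric spanners (see Bhaskara et al., 2023). Let the short questions span a space of dimension $r\le k$. The case $r=0$ is trivial. Otherwise, choose short $q_1,\dots,q_{2r}$, allowing repetition, to maximize the determinant of $M=\sum_iq_iq_i^\top$ on that space.

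For any short $q$, put

$$h=q^\top M^{-1}q,\qquad h_i=q_i^\top M^{-1}q_i,\qquad u_i=q_i^\top M^{-1}q.$$

Replacing $q_i$ by $q$ multiplies the determinant by $(1-h_i)(1+h)+u_i^2$, which is at most one. Since $\sum_ih_i=r$ and $\sum_iu_i^2=h$, summing gives $r(1+h)+h\le2r$. Thus $q=\sum_iu_iq_i$ with $\sum_iu_i^2\le1$. By Cauchy–Schwarz,

$$\Delta^2:=\max_{q\text{ short}}(m_q-m'_q)^2\le\sum_{i=1}^{2r}(m_{q_i}-m'_{q_i})^2.$$

By (10), all logits on the right lie in $[-11,11]$, except with probability $Ck\tau$. On that interval $\sigma'$ is bounded below. Also $\mathbb E_t(\sigma(m_q)-\sigma(m'_q))^2\le2\tau$. Markov's inequality yields

$$\beta:=\Pr(\Delta>\varepsilon/2)\le Ck\tau/\varepsilon^2.$$

Except with probability $2\beta$, the vector $m$ satisfies $\Pr(\Delta\le\varepsilon/2\mid m)\ge1/2$. Fix such an $m$ and any short $q$. By (10), some value of $m'$ has both $\Delta\le\varepsilon/2$ and $|m'_q-g_q|\le1/2$. Hence $|m_q-g_q|\le1$ for every short $q$.

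By symmetry, except with probability $5\beta$, both draws satisfy the opening hypothesis of Lemma 10 and $\Delta\le\varepsilon/2$.

**3. Control the anchors.** By (10), all links hold for both draws except with probability $C\tau s$. This suffices for serving. For acceptability, we thin the chain using the subset-sum argument of Kane et al. (2017).

Put $\gamma=\delta/(4s)$, and measure functionals in the dual norm of $\|\cdot\|$. Keep the first anchor $b_0$ with $g(b_0)\ge8$, if there is one, and scan upward. Suppose $b_0,\dots,b_\ell$ have been kept, and let $w_i$ be the question $(b_i,b_{i-1})$. Discard the next anchor $a$ if $(a,b_0)$ lies within distance $\gamma$ of the convex cone generated by $w_1,\dots,w_\ell$. Otherwise keep it.

The subset sums of the final $w_1,\dots,w_\ell$ are more than $\gamma$ apart. If they were not, some combination $\sum_{i\le j}e_iw_i$ with $e_i\in\{-1,0,1\}$ and $e_j=1$ would have norm at most $\gamma$. But

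$$(b_j,b_0)=\sum_{i<j}(1-e_i)w_i+\sum_{i\le j}e_iw_i,$$

so $b_j$ would have been discarded.

Every subset sum has norm at most $2\ell$. Comparing volumes gives $2^\ell\le(1+4\ell/\gamma)^k$, and therefore $\ell\le Ck\log(k/\gamma)$.

Suppose $(b_0,\varnothing)$ and all the $w_i$ hold for $m$, and $\|m\|\le1/\gamma$. Every scanned anchor then has $m(a)\ge m(b_0)-1>3$. Repeat the construction on the negative side. By (10) and Markov's inequality, the condition in Lemma 10(ii) holds for both draws except with probability

$$C\tau k\log(ks/\delta)+\delta/2.$$

**4. Conclude.** On these events, the two draws differ by at most $\varepsilon/2$ on short questions. By Lemma 10, they have the same strict sign on the other relevant questions. Thus no relevant question has $m_q>\varepsilon$ and $m'_q\le0$.

Average over histories using $\mathbb Es\le S+2$ and Jensen's inequality. The failure probability is at most $\delta/2+C\tau(k\varepsilon^{-2}+\Gamma')\le\delta$. Equation (2) gives (5). ∎

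*Proof of Corollary 5.* Apply Theorem 4 with confidence parameter $1/10$. Truncate after $M$ answers, where $M$ is ten times the bound in (5), rounded up. For every prior on users with $\|m\|\le S$, the truncated policy succeeds with probability at least $4/5$.

There are finitely many deterministic decision trees of depth at most $M$. By the minimax theorem, one mixture of them succeeds with probability at least $4/5$ for every such user.

Run this mixture independently $\lceil C\log(1/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$, more than two thirds of the runs succeed on the entire pool. On each prompt, choose the most frequent action. It occurs in at least one third of the runs, and hence in a successful one. ∎

### A.7 Proof of the streaming guarantee

Conditional on the prompt sequence, Proposition 1 gives (2). At most $\log_2(2T)$ posterior means are saved, each at a stopping time when (9) applies to the stored pool. With probability at least $1-\delta/3$, each of them makes no mistake on the prompts stored when it was saved.

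Now condition on the user. Whether a parameter $\theta$ makes a mistake on a prompt depends only on the signs of three linear forms in $\theta$. On $2s$ prompts there are thus at most $(13s)^k$ mistake patterns. The double-sampling bound of Blumer et al. (1989) states that, for $rs\ge8$,

$$\Pr\big(\text{some }\theta\text{ has no mistake on }s\text{ samples but mistake probability}>r\big)\le2(13s)^k\,2^{-rs/2}.$$

Take a union bound over $s\le T$. Outside a further event of probability $\delta/3$, a mean saved at time $s$ has mistake probability at most $Ck\log(T/\delta)/s$.

Let $D$ count the times that are not quiet. In each block, either every such time produces a question or $Q$ questions are asked. Hence $D\le(L/Q)N$.

Suppose $t>\max\{4D,1\}$ and $2^j\le t<2^{j+1}$. The interval $[2^{j-1},2^j)$ has more than $D$ times, so it contains a quiet one. The mean used at time $t$ was therefore saved after $t/4$. On the two good events, its mistake probability is at most $r_t=4Ck\log(T/\delta)/t$.

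Count the mistakes at times when the current mean has mistake probability at most $r_t$. Given the user, this condition is determined by the past. The count is therefore stochastically dominated by a sum of independent Bernoulli variables with total mean at most $\sum_{t\le T}r_t$. A Chernoff bound makes it at most $Ck\log^2(T/\delta)$, except with probability $\delta/3$. On the good events, at most $4D+1$ other times remain. ∎

### A.8 Proofs of the lower bounds

**Lemma 11 (A rare exception under a log-concave prior).** *For all large $p$, let $v$ be uniform on the Euclidean unit ball of $\mathbb R^p$. There are $J=e^{\Theta(p)}$ unit vectors $f_i$, with $J\le e^p$, such that the variables $x_i=2p(v^\top f_i-1/2)\in[-3p,p]$ satisfy*

$$\mathbb E\sigma(x_i)\le C/J,\qquad \Pr(x_i\ge-2)\le C/J,\qquad \Pr\big(\max_ix_i>2\big)\ge0.9.$$

*Proof.* Let $\xi$ be one coordinate of a uniform unit vector. Its density is $h(u)\propto(1-u^2)^{(p-3)/2}$. For large $p$, we have $|(\log h)'|\le p$ on $[0,0.6]$ and $(\log h)'\le-p/2$ on $[1/2,1)$. Put

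$$\alpha=h(1/2)/p=(3/4)^{p/2+o(p)}.$$

For any unit $f_i$, the variable $v^\top f_i$ has the law of $\|v\|_2\,\xi$, which is at most $\max\{\xi,0\}$. Using $\sigma(x)\le\min\{e^x,1\}$,

$$\mathbb E\sigma(x_i)\le e^{-p}+\int_0^{1/2}e^{2p(u-1/2)}h(u)\,du+\int_{1/2}^1h(u)\,du\le e^{-p}+\alpha+2\alpha\le4\alpha.$$

Set $J=\lceil3e^4/\alpha\rceil$. This proves the first bound, and Markov's inequality gives the second.

For the third, draw the $f_i$ independently and uniformly. With probability at least $1-e^{-3}$, we have $\|v\|_2\ge1-3/p$. Given such a $v$, each $x_i$ independently exceeds $2$ with probability at least

$$\Pr(\xi>1/2+3/p)\ge h(1/2+4/p)/p\ge e^{-4}\alpha.$$

Thus $\Pr(\max_ix_i\le2)\le2e^{-3}<0.1$ on average over the $f_i$. Fix a choice that attains this bound. ∎

*Proof of Theorem 7 and Theorem 8(b,c).* We build three instances with $J$ prompts. Each is linear with $k=p+O(1)$ and has a log-concave prior. Constant terms use coordinates with deterministic weights. In each instance we specify default answers and a default action.

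- **Theorem 7.** Let $w$ be uniform on $[-1,1]$, independently of $v$. Set $m(A_i)=x_i+w$ and $m(B_i)=x_i-w$, so $S=3p+1$. Absolute questions default to rejection. Same-prompt comparisons default to their actual answers, which do not depend on $v$. The default action is abstention.
- **Theorem 8(b).** Set $m(A_i)=m(B_i)=(4p)^ix_i$, so $S=3p(4p)^J$. Absolute questions default to rejection, cross-prompt comparisons to the lower index, and same-prompt comparisons to their actual fair-coin answers. The default action is abstention.
- **Theorem 8(c).** Set $m(A_i)=10pi$ and $m(B_i)=10pi+x_i$, so $S=11pJ$. Absolute questions default to acceptance, cross-prompt comparisons to the higher index, and same-prompt comparisons to A. The default action is serving A.

In every case, a fixed permitted question departs from its default with probability at most $C/J$. In the first instance, use $\sigma(x_i+1)\le e\,\sigma(x_i)$, which covers every value of $w$. In the second, whenever the relevant variables $x_i$ are at most $-1$, the logit of an absolute or cross-prompt question favors the default by at least $p$. In the third, those logits always favor the default by at least $6p$, and a same-prompt comparison departs with probability $\mathbb E\sigma(x_i)$.

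Couple a policy's actual run with a run receiving default answers, using the same internal randomness and one fresh uniform variable per answer. The default run is independent of $v$. By a union bound, the two runs differ within $M$ questions with probability at most $CM/J$.

An output independent of $v$ succeeds with probability at most $0.1$ for large $p$. If it takes the default action everywhere, it fails when some $x_i>2$. If it takes another action on prompt $i$, it fails when $x_i<-2$. Therefore

$$\Pr(\text{success})\le0.1+CM/J+\mathbb EN/M.$$

Take $M$ to be a sufficiently small constant multiple of $J$. Success probability at least $1/2$ then forces $\mathbb EN\ge cJ$. Substituting the values of $S$ and $n=2J$ proves Theorem 7(a) and Theorem 8(b,c).

For Theorem 7(b), simulate the stream of length $J^2$ and output the most frequent action on each prompt. With probability $1-o(1)$, every prompt occurs more than $J/2$ times. Its most frequent action then occurs more than $J/6$ times. Thus fewer than $J/6$ online mistakes yield a correct pool output. If $\mathbb EN$ is a sufficiently small multiple of $J$, part (a) bounds the probability of so few mistakes by $1/2+o(1)\le2/3$. ∎

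*Proof of Theorem 8(a).* We use Assouad's coordinate-flipping argument. Let $v$ be uniform on $[-1,1]^d$, divided into $d/p$ blocks $v_B$ of size $p$. For each block and each $f\in\{-1,1\}^p$, create a prompt whose two responses both have margin

$$\varepsilon\big(8f^\top v_B/p-2\big).$$

From a policy's output, let $\widehat f_B$ be the sign vector of some served prompt in block $B$, or zero if none is served.

On success, every nonzero $\widehat f_B$ has $\widehat f_B^\top v_B\ge p/8$. Also $\widehat f_B$ is nonzero whenever $\|v_B\|_1\ge p/2$, because that block contains a margin of at least $2\varepsilon$. Each block has this property with probability $1/2$. Since $\widehat f^\top v\ge-d$ always,

$$\frac1d\,\mathbb E[\widehat f^\top v]\ge\frac18\left(\frac12-\frac1{100}\right)-\frac1{100}>\frac1{20}.$$

Let $P_v$ be the law of the transcript and output, and let $v^{(i)}$ be $v$ with coordinate $i$ negated. Symmetry of the prior gives

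$$\mathbb E[\widehat f_iv_i]\le\mathbb E\operatorname{TV}(P_v,P_{v^{(i)}}).$$

A question depends on at most $2p$ coordinates, and negating one changes its logit by at most $32\varepsilon/p$. The chain rule and (6) give

$$\sum_{i=1}^d\mathbb E\operatorname{KL}(P_v\,\|\,P_{v^{(i)}})\le\frac{256\,\varepsilon^2}{p}\,\mathbb EN.$$

Pinsker's and Jensen's inequalities now imply

$$\frac1{20}\le\sqrt{\frac{128\,\varepsilon^2\,\mathbb EN}{pd}},$$

so $\mathbb EN\ge cpd/\varepsilon^2$. ∎
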